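# Meta-Learning from Few Samples per Task via Virtual Noisy Channels: Sample-Task-Dimension Trade-Offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-agnostic meta-learning (MAML) pre-trains a model so that one gradient step adapts it to a new task. If each task supplies only $m$ samples, the standard guarantees stall at a gradient norm of order $m^{-1/2}$, however many tasks are available. Whether this error floor belongs to the problem or to the algorithms has remained open. This paper determines the optimal floor up to constant factors. With $n$ tasks in dimension $d$, under the standard assumptions, it is of order

$$\frac1m\min\Big\{1,\frac{d}{\min\{m,\log n\}}\Big\}.$$

With smoothness of order $s$, this expression is raised to the power $s/2$. The lower bound holds for every learner. The matching algorithm uses signed weights to emulate a Gaussian channel that carries the exact task gradient with less noise than the samples themselves. Lowering this noise improves convergence, at an exponential and unavoidable cost in the number of tasks.

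## I. Introduction

Pre-training data often come from many sources that each contribute little. In cross-device federated learning, for example, a device may hold a few examples and take part only once. More devices can be recruited, but the amount of data on each is fixed.

MAML [2] formalizes pre-training as minimizing the loss reached after a gradient step on a random task. The task gradient enters this objective through a nonlinear function, so estimating it from $m$ samples creates a bias that does not average out across tasks. The resulting *error floor* appears in the convergence guarantees for MAML [3] and its federated versions [1], [4]. Can any learner avoid it, and how many samples per task are needed for a given accuracy?

Our answer involves a trade-off resembling that of Wen, Xing, and Simeone [1]. In their wireless meta-learning system, channel noise on the transmitted updates slows convergence. It also limits the information that the updates carry, which helps generalization. We consider a different link, from the exact gradient of a task to the learner.

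For the lower bound, the $m$ samples are uses of a noisy channel that hides the location of the stationary points. For the upper bound, we deliberately accept additive Gaussian noise on the task gradient. The noisy gradient can then be emulated from few samples, and the noise level balances convergence against variability across tasks.

### A. Related Works

The analyses in [1], [3], [4] give a floor of order $m^{-1/2}$, and hence require $m\asymp\varepsilon^{-2}$ for accuracy $\varepsilon$. They do not ask whether this is necessary. MAML is an instance of conditional stochastic optimization [5], where the available lower bounds assume an oracle with a prescribed bias.

Multilevel estimators [6] reduce the average number of samples per task, but occasionally need large batches. Memory-based methods [8] draw new samples from recurring tasks. Extrapolation [7] reduces the bias to $O(m^{-2})$ under fourth-order smoothness and moment conditions. References [9], [10] study other meta-learning criteria. We know of no algorithm-independent lower bound on the MAML floor.

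The closest statistical results concern populations of coins. With $m$ tosses of each of $n$ coins, the distribution of biases can be learned to accuracy $1/m$ if $n$ is exponentially large [11], and to accuracy $1/\sqrt{m\log n}$ for intermediate $n$ [12]. Here the observations are arbitrary random vectors with bounded variance.

Several of our tools are borrowed. Moment matching goes back to [13], and Taylor corrections with sample splitting appear in [14]. Quantum algorithms have polynomial output probabilities [15], a fact that Drucker and de Wolf used to prove Jackson's approximation theorem [16]. Our polynomials come from quantum mean estimation: the scalar step is due to Kothari and O'Donnell [17], and the Fourier step to Jordan [18], as applied in [19], [20]. We prove the versions we need, and use no quantum computation.

### B. Contributions

1. We introduce VC-MAML, a meta-learner based on *virtual channels*, and bound its floor for every order of smoothness. Under the standard assumptions, the floor can be as small as $d/m^2$.
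2. We prove a matching lower bound for all learners and all $n,m,d$, with no logarithmic gap.
3. We deduce the number of samples per task that is necessary and sufficient. Under the standard assumptions and with unlimited tasks, it is $\Theta(\min\{1/\varepsilon,\sqrt{d/\varepsilon}\})$.
4. We show that, under the standard assumptions, plain MAML already has the optimal floor when $d\ge\log_2 n$.

Section II gives the model and Section III the algorithm. Sections IV and V state the upper and lower bounds, Section VI describes the trade-off, and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Preliminaries

A *task* is a distribution $\mu$ over samples, and tasks are drawn from an *environment* $\tau$. Given a loss $\ell$, write $f_\mu(\theta)=\mathbb E_{Z\sim\mu}\ell(\theta;Z)$ for $\theta\in\mathbb R^d$. The MAML objective with adaptation rate $\alpha>0$, and its gradient, are

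$$F(\theta)=\mathbb E_{\mu\sim\tau}\, f_\mu(\theta-\alpha\nabla f_\mu(\theta)),$$

$$\nabla F(\theta)=\mathbb E_{\mu\sim\tau}\big[(I-\alpha\nabla^2f_\mu(\theta))\,\nabla f_\mu(\theta-\alpha\nabla f_\mu(\theta))\big].\tag{1}$$

This is the objective analyzed in [3], [4] and in the convergence proofs of [1]. It describes fine-tuning with ample data.

### B. Observation Model

Draw $n\ge2$ independent tasks from $\tau$, and $m$ independent samples from each. A *learner* is any randomized map from these samples to a point $\hat\theta$. It may know $\ell$ and use unlimited computation. Its error is $\mathbb E\|\nabla F(\hat\theta)\|$.

Throughout, $s\ge2$ is an integer order of smoothness, and $c,C$ are positive constants depending only on $s$. Norms of higher derivatives are operator norms.

## III. Meta-Learning over a Virtual Channel

### A. Virtual Channels

An estimator that uses $k$ samples from $P$ has an output law that is a polynomial of degree $k$ in $P$. We allow the coefficients of this polynomial to be negative.

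**Definition III.1.** A *virtual channel of degree $k$* assigns to every probability law $P$ on its input space a probability law

$$\mathsf Q_P=\int\Lambda(x_1,\dots,x_k;\cdot)\,P(dx_1)\cdots P(dx_k),$$

where $\Lambda$ is a signed kernel of uniformly bounded total variation.

Drawing a real sample has degree one. Processing the inputs or the output preserves the degree, and a channel of degree $k$ also has every larger degree. Channels can be composed adaptively, provided the kernels are uniformly bounded: the kernels multiply and the degrees add.

**Lemma III.1 (Signed Simulation).** Let $X_1,\dots,X_k$ be i.i.d. from $P$, let $S$ be a uniformly random subset of $[k]$, and let $P_S$ be the empirical law of $(X_i)_{i\in S}$. Draw $\tilde Y\sim\mathsf Q_{P_S}$, with $\tilde Y=0$ if $S$ is empty, and set

$$w=(-1)^{k-|S|}\,2^k|S|^k/k!.$$

Then $|w|\le(2e)^k$, and $\mathbb E[w\,\phi(\tilde Y)]=\int\phi\,d\mathsf Q_P$ for every bounded measurable $\phi$.

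*Proof:* We have $|S|^k\mathsf Q_{P_S}=\sum_{i\in S^k}\Lambda(X_{i_1},\dots,X_{i_k};\cdot)$. After multiplying by $(-1)^{k-|S|}$ and summing over $S$, inclusion–exclusion leaves only the $k!$ tuples that cover $[k]$. Each has expectation $\mathsf Q_P$. The bound on $w$ follows from $k^k/k!\le e^k$. ∎

**Proposition III.1 (Virtual Mean Estimation).** There is $k_0=k_0(s)$ such that, for all $k\ge k_0$, $d\ge1$, and $\nu>0$, some virtual channel of degree $k$ on $\mathbb R^d$ has the following property. If $X\sim P$ has mean $\bar x$ and $\mathbb E\|X-\bar x\|^2\le\nu^2$, then

$$\big(\mathbb E_{Y\sim\mathsf Q_P}\|Y-\bar x\|^s\big)^{1/s}\le C\nu\min\{1,\sqrt d/k\}.$$

*Proof:* See Appendix B. ∎

For $k\gg d$, this improves on the rate $\nu/\sqrt k$ of a sample mean. The price is the weight $w$.

### B. VC-MAML

The algorithm uses the bounds $\sigma$ and $G$ of Section IV-A, and the channel of Proposition III.1 with $\nu^2=4k\sigma^2/m$.

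> **Algorithm 1: VC-MAML**
>
> **Input:** degree $k\le m/2$, order $q\le s$, step size $\eta$. Start at $\theta=0$.
>
> For each of the $n$ tasks:
> 1. Reserve $s+1$ samples $Z_1,\dots,Z_{s-1},Z',Z''$. From the others, form $k$ disjoint groups of size $\lfloor m/(2k)\rfloor$. Let $X_i$ be the average of $\nabla\ell(\theta;\cdot)$ over group $i$.
> 2. Generate $(w,\tilde Y)$ by Lemma III.1. Let $\tilde g$ be the projection of $\tilde Y$ onto the ball of radius $G$ about the origin.
> 3. With $D_i=\alpha(\tilde g-\nabla\ell(\theta;Z_i))$, compute
> $$\hat\nabla=w\,(I-\alpha\nabla^2\ell(\theta;Z''))\sum_{j=0}^{q-1}\frac1{j!}\nabla^{j+1}\ell(\theta-\alpha\tilde g;Z')[D_1,\dots,D_j].$$
> 4. Update $\theta\leftarrow\theta-\eta\hat\nabla$.
>
> **Output:** a uniformly random one of the $n$ points at which $\hat\nabla$ was computed.

## IV. Convergence Analysis

### A. Assumptions

The first two assumptions are required for every task in the environment and every $\theta$.

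**Assumption 1 (Gradient Noise).** $\mathbb E\|\nabla\ell(\theta;Z)-\nabla f_\mu(\theta)\|^2\le\sigma^2$ and $\mathbb E\|\nabla\ell(\theta;Z)\|^2\le G^2$.

**Assumption 2 (Smoothness of Order $s$).** For $1\le j\le s$, the derivative $\nabla^jf_\mu=\mathbb E\nabla^j\ell(\cdot;Z)$ is $L_j$-Lipschitz. For $2\le j\le s$, we have $\mathbb E\|\nabla^j\ell(\theta;Z)-\nabla^jf_\mu(\theta)\|^2\le\sigma_j^2$.

**Assumption 3 (Step Size and Initialization).** $\alpha L_1\le1$, $F$ is finite, and $F(0)-\inf F\le\Delta$.

The case $s=2$ gives the standard assumptions of [1], [4]. Their heterogeneity bounds hold automatically, with constants $2G$ and $2L_1$. Define

$$K=\min\{m,\lceil\log_2n\rceil\},\qquad r=\frac{\sigma}{\sqrt m}\min\Big\{1,\sqrt{\frac dK}\Big\},\qquad \varepsilon_\star=\min_{1\le j\le s}L_j(\alpha r)^j.\tag{2}$$

We write $B$ for constants that depend on the parameters in Assumptions 1–3, but not on $n,m,d$.

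### B. Convergence of VC-MAML

**Theorem IV.1 (Achievable Floor).** Under Assumptions 1–3, if $m\ge2\max\{k_0,s+1\}$, there are $k,q,\eta$ for which Algorithm 1 satisfies

$$\mathbb E\|\nabla F(\hat\theta)\|\le \underbrace{C\varepsilon_\star}_{\text{error floor}}+\underbrace{Bn^{-1/5}}_{\text{optimization error}}.$$

*Proof:* See Appendix C. ∎

The quantity $r$ is the noise level of the virtual channel. A larger degree $k$ lowers it as $\sigma\sqrt{d/(mk)}$, while multiplying the variance by $e^{O(k)}$. The samples thus limit $k$ to order $m$, and the tasks limit it to order $\log n$.

### C. Convergence of Plain MAML

Plain MAML estimates the two gradients and the Hessian in (1) from three disjoint batches of size $\lfloor m/3\rfloor$. The next bound uses the usual second-order expansion for nested expectations (cf. [7]), and is included for comparison.

**Proposition IV.1.** Under Assumptions 1–3, for $m\ge3$, plain MAML with a suitable step size has error at most

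$$C\min\{L_1\alpha\sigma/\sqrt m,\;L_2\alpha^2\sigma^2/m\}+Bn^{-1/4}.$$

*Proof:* See Appendix C. ∎

## V. Information-Theoretic Limits

We now show that no learner improves on $\varepsilon_\star$.

**Theorem V.1 (Unavoidable Floor).** Let $n\ge2$ and $m,d\ge1$. Suppose that $\alpha L_1\le1$, $G\ge2\sigma$, and $\Delta\ge\alpha\sigma^2$. There are a loss and two environments satisfying Assumptions 1–3 such that every learner has

$$\mathbb E\|\nabla F(\hat\theta)\|\ge c\,\varepsilon_\star$$

in at least one of them.

*Proof:* See Appendix D. ∎

The task gradients in the two environments lie at distance $\Omega(r)$ from each other, but share all moments up to degree $K$. The sampling noise hides the remaining differences. If $K=m$, the observations have exactly the same law in both environments, so even infinitely many tasks do not help.

## VI. Sample-Task-Dimension Trade-Off

Since $r\ge\sigma/m$, we have $\varepsilon_\star\ge m^{-s}\min_jL_j(\alpha\sigma)^j$. The two theorems therefore give the following.

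**Corollary VI.1.** Under the conditions of both theorems, the minimax error is $\Theta(\varepsilon_\star)$ whenever $n\ge Bm^{5s}$.

With the other parameters fixed, the floor has three regimes.

| Regime | Floor for $s=2$ | Floor for general $s$ |
|---|---|---|
| $d\ge\min\{m,\log_2 n\}$ | $1/m$ | $m^{-s/2}$ |
| $d<\log_2 n<m$ | $d/(m\log n)$ | $(d/(m\log n))^{s/2}$ |
| $d<m\le\log_2 n$ | $d/m^2$ | $(\sqrt d/m)^{s}$ |

Solving for $m$ gives the number of samples per task that is necessary and sufficient for a small error $\varepsilon$:

$$m\asymp\begin{cases}\varepsilon^{-2/s}\min\{1,\,d/\log(1/\varepsilon)\}, & n=\varepsilon^{-a}\text{ for a fixed }a>5,\\ \min\{\varepsilon^{-2/s},\,\sqrt d\,\varepsilon^{-1/s}\}, & n\text{ unlimited}.\end{cases}$$

Large models fall in the first row of the table. There, for $s=2$, Proposition IV.1 shows that no debiasing scheme lowers the floor of plain MAML by more than a constant factor. For $s=4$, the order $m^{-2}$ obtained in [7] is optimal under our assumptions, and we attain it without fourth moments.

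## VII. Conclusion and Discussion

We determined the optimal error floor of one-step MAML as a function of the number of tasks, the samples per task, the dimension, and the smoothness. Both bounds treat the path from a task's gradient to the learner as a noisy channel.

Three questions remain. The term $n^{-1/5}$ is not claimed to be optimal, so the full minimax error is identified only when $n$ is at least polynomial in $m$. The virtual channel samples from a $d$-dimensional Fourier density, and we give no bound on its running time. Finally, we have not treated several adaptation steps.

## Appendix

### A. Important Lemmas

**Lemma A.1 (Phase Polynomial, after [17]).** For $N\ge1$ and $\epsilon>0$, there is a bounded function $u:\mathbb R^N\to\mathbb C$ such that $W(P)=\int u\,dP^{\otimes N}$ satisfies $|W(P)|\le1$ for every law $P$ on $\mathbb R$. If $Y\sim P$ has mean $a$, with $\kappa:=\epsilon\sqrt{\mathbb EY^2}\le1$ and $2N\epsilon|a|\le1$, then

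$$|W(P)-e^{-2iN\epsilon a}|\le5\kappa.$$

*Proof:* On $L^2(P)$, let $V$ be multiplication by $(1-i\epsilon Y)/(1+i\epsilon Y)$, and let $\mathcal R\phi=2\mathbb E\phi-\phi$. Both are unitary. Set $U=\mathcal RV$ and $W=\mathbb E[U^N1]$, so that $|W|\le1$. Since $\mathbb E\mathcal R\phi=\mathbb E\phi$, expanding the reflections writes $W$ as a fixed linear combination of products of at most $N$ moments $\mathbb EV^j$. This gives $u$.

Put $\psi=1+i\epsilon Y$ and $\vartheta=2\epsilon a$. Then $U\psi=\mathcal R(1-i\epsilon Y)=\psi-i\vartheta$, and so

$$U\psi-e^{-i\vartheta}\psi=(1-i\vartheta-e^{-i\vartheta})\psi+i\vartheta(\psi-1).$$

As $\|\psi-1\|=\kappa$, $\|\psi\|\le2$, and $|\vartheta|\le2\kappa$, the right side has norm at most $3|\vartheta|\kappa$. Telescoping gives $\|U^N\psi-e^{-iN\vartheta}\psi\|\le3N|\vartheta|\kappa\le3\kappa$. Replacing $\psi$ by $1$ costs another $2\kappa$. ∎

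From now on, fix $\delta=10^{-4}$.

**Lemma A.2 (Scalar Channel).** For $v\ge1$, there is a virtual channel of degree $O(v)$ on $\mathbb R$ whose output $\hat a$ satisfies $\Pr(|\hat a-\mathbb EY|>\delta)\le\delta$ whenever $\operatorname{Var}Y\le v^2$.

*Proof:* Set $h_j=2^{-j}v\sqrt{2/\delta}$, and let $J$ be the first index with $h_J\le\delta$. Let $a_0$ be one real sample. By Chebyshev's inequality, $|a_0-\mathbb EY|\le h_0$ with probability at least $1-\delta/2$.

At stage $j<J$, apply Lemma A.1 to $Y-a_j$, with $\epsilon=1/(60h_0)$ and $N=30\cdot2^j$. Then $2N\epsilon=1/h_j$. Since $|W|\le1$ for every law, a $\pm1$ coin with mean $-\operatorname{Im}W$ is a virtual channel of degree $N$. Toss it

$$t_j=\lceil72\ln(2^{J-j+2}/\delta)\rceil$$

times, and set $a_{j+1}=a_j+h_j\bar b$, where $\bar b$ is the average toss.

Suppose that $x=(\mathbb EY-a_j)/h_j$ satisfies $|x|\le1$. Then $\kappa\le\epsilon(v+h_j)\le1/30$. The mean of the coin is thus within $1/6$ of $\sin x$, which is within $1/6$ of $x$. By Hoeffding's inequality, $\bar b$ is within $1/6$ of its mean except with probability $\delta2^{-(J-j)-1}$. Outside this event, $|a_{j+1}-\mathbb EY|\le h_j/2=h_{j+1}$.

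The failure probabilities sum to at most $\delta$, so we output $a_J$. The degree is $1+\sum_{j<J}30\cdot2^jt_j=O(2^J)=O(v)$. ∎

**Lemma A.3 (Gaussian Channel, after [18]–[20]).** For $\omega\nu\ge1$, there is a virtual channel of degree $O(\omega\nu)$ on $\mathbb R^d$ with the following property. If $P$ has mean $\bar x$ and total variance at most $\nu^2$, then $\mathsf Q_P$ is within total variation distance $0.05$ of $\mathcal N(\bar x,I/(4\omega^2))$.

*Proof:* For $\xi\in\mathbb R^d$, apply Lemma A.2 to $\langle\xi,X\rangle$ with $v=\omega\nu/\sqrt\delta$. Let $W_P(\xi)$ be the expectation of $e^{i\hat a}$. Then $|W_P|\le1$ for every $P$. Moreover, $W_P(\xi)=\int u(\xi;x)\,P^{\otimes k}(dx)$ for a bounded $u$ and some $k=O(\omega\nu)$.

Let $\gamma^2$ be the density of $\mathcal N(0,\omega^2I)$, with $\gamma>0$, and define

$$A_P(y)=(2\pi)^{-d/2}\int\gamma(\xi)W_P(\xi)e^{-i\langle\xi,y\rangle}d\xi.$$

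By Plancherel's theorem, $\|A_P\|_2\le1$. Let $\mathsf Q_P$ have density $|A_P|^2$, with the missing mass placed at the origin.

Define $A_x$ by the same formula with $u(\cdot;x)$ in place of $W_P$. Then $|A_P|^2$ is the average of $\operatorname{Re}(A_x\overline{A_{x'}})$ over independent $x,x'\sim P^{\otimes k}$. These functions have $L^1$ norm at most $\sup|u|^2$. Hence $\mathsf Q$ is a virtual channel of degree $2k$.

Now let $P$ satisfy the variance bound. For $\xi\sim\gamma^2$, Markov's inequality gives $\operatorname{Var}\langle\xi,X\rangle\le v^2$ with probability at least $1-\delta$. For such $\xi$, Lemma A.2 gives $|W_P(\xi)-e^{i\langle\xi,\bar x\rangle}|\le3\delta$.

Let $A^*$ be defined with $e^{i\langle\xi,\bar x\rangle}$ in place of $W_P$. Then $|A^*|^2$ is the density of $\mathcal N(\bar x,I/(4\omega^2))$, and

$$\|A_P-A^*\|_2^2\le9\delta^2+4\delta\le5\delta.$$

Thus $\big\||A_P|^2-|A^*|^2\big\|_1\le2\sqrt{5\delta}<0.05$. The same quantity bounds the missing mass, which proves the claim. ∎

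**Lemma A.4 (Metric Median [21]).** Given $t$ independent points, select the one that is the center of the smallest ball containing more than half of them. If each point is farther than $\lambda$ from $\bar x$ with probability at most $p$, the selected point is farther than $3\lambda$ with probability at most $(4p)^{t/2}$.

*Proof:* Except with probability $2^tp^{t/2}$, more than half of the points are within $\lambda$ of $\bar x$. The selected ball then has radius at most $2\lambda$ and contains one of them. ∎

### B. Proof of Proposition III.1

We combine estimates at several scales, repeating the coarser ones more often, as in robust phase estimation [22]. Fix $J\ge0$. For $0\le j\le J$, put

$$\lambda_j=3\nu2^{-j},\qquad t_j=2(s+1)(J-j+1).$$

Let $y_0$ be the metric median of $t_0$ real samples. For $j\ge1$, let $y_j$ be the metric median of $t_j$ outputs of Lemma A.3 with $\omega=2^j\sqrt d/\nu$.

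Each point used at scale $j$ is farther than $\lambda_j$ from $\bar x$ with probability at most $1/8$. Indeed, this probability is at most $1/9$ for $j=0$, and at most $0.05+1/36$ otherwise. Call scale $j$ *bad* if $\|y_j-\bar x\|>3\lambda_j$. By Lemma A.4, this has probability at most $2^{-(s+1)(J-j+1)}$. For $j=0$, the same lemma also gives

$$\Pr(\|y_0-\bar x\|>3z\lambda_0)\le2^{-t_0/2}z^{-t_0},\qquad z\ge1.\tag{3}$$

Set $x_0=y_0$, and let $x_j$ be the projection of $y_j$ onto the ball of radius $6\lambda_{j-1}$ about $x_{j-1}$. Output $x_J$. Before the first bad scale we have $x_j=y_j$, so there are three cases:

- If no scale is bad, the error is at most $3\lambda_J$.
- If the first bad scale is $j\ge1$, the error is at most $3\lambda_{j-1}+6\sum_{i\ge j}\lambda_{i-1}\le30\lambda_j$.
- If scale $0$ is bad, the error is at most $\|y_0-\bar x\|+12\lambda_0$.

Integrating (3), with $t_0\ge2s+2$, handles the last case. Altogether,

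$$\mathbb E\|x_J-\bar x\|^s\le(3\lambda_J)^s+C\sum_{j=0}^J\lambda_j^s\,2^{-(s+1)(J-j+1)}\le C\lambda_J^s.$$

For $J=0$, the degree is $k_0:=2(s+1)$. For $J\ge1$, it is at most $C\sqrt d\sum_jt_j2^j\le C'2^J\sqrt d$. Choose the largest $J\ge1$ with $C'2^J\sqrt d\le k$, or $J=0$ if there is none. Then $2^{-J}\le C\min\{1,\sqrt d/k\}$. ∎

### C. Proofs of Theorem IV.1 and Proposition IV.1

**Parameters.** Let $q$ attain the minimum in (2). If $K>d$ and $\lfloor K/50\rfloor\ge k_0$, take $k=\lfloor K/50\rfloor$. Otherwise take $k=k_0$. In both cases $k\le m/2$, and

$$\nu\min\{1,\sqrt d/k\}\le Cr,\qquad w^2\le(2e)^{2k}\le Cn^{1/10}.\tag{4}$$

**Bias.** Fix $\theta$ and the task $\mu$, and let $g=\nabla f_\mu(\theta)$. The groups have size at least $m/(4k)$. Hence the $X_i$ are i.i.d. from a law $P$ with mean $g$ and total variance at most $\nu^2$. Define

$$T(y)=\sum_{j=0}^{q-1}\frac1{j!}\nabla^{j+1}f_\mu(\theta-\alpha y)[\alpha(y-g),\dots,\alpha(y-g)].$$

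Taylor's theorem gives $\|T(y)-\nabla f_\mu(\theta-\alpha g)\|\le L_q\alpha^q\|y-g\|^q$.

The reserved samples are independent of each other and of $(w,\tilde g)$. The conditional mean of $\hat\nabla$ given $(w,\tilde g)$ is therefore $w(I-\alpha\nabla^2f_\mu(\theta))T(\tilde g)$. Let $\Pi$ be the projection in Step 2. The function $T\circ\Pi$ is bounded, so Lemma III.1 yields

$$\mathbb E[\hat\nabla\mid\mu]=(I-\alpha\nabla^2f_\mu(\theta))\,\mathbb E_{Y\sim\mathsf Q_P}T(\Pi Y).$$

The weight has disappeared, and $\mathsf Q_P$ is a probability law. Since $\|g\|\le G$, the projection cannot increase the distance to $g$. Using $\|I-\alpha\nabla^2f_\mu\|\le2$, Proposition III.1, and (4), and averaging over $\mu$, we obtain

$$\|\mathbb E\hat\nabla-\nabla F(\theta)\|\le CL_q(\alpha r)^q=C\varepsilon_\star=:\beta_0.$$

**Second moment.** Condition on $(w,\tilde g)$. Then $\mathbb E\|D_i\|^2\le4\alpha^2G^2$, $\mathbb E\|\nabla\ell\|^2\le G^2$, and $\mathbb E\|\nabla^j\ell\|^2\le(L_{j-1}+\sigma_j)^2$ for $j\ge2$. The factors in each term of $\hat\nabla$ are conditionally independent. By (4), $\mathbb E\|\hat\nabla\|^2\le V_0:=Bn^{1/10}$.

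**Descent.** By (1), $\nabla F$ is Lipschitz with constant $L_F=4L_1+\alpha L_2G$. Each step uses a fresh task, so

$$\mathbb EF(\theta^{(t+1)})\le\mathbb EF(\theta^{(t)})-\frac\eta2\mathbb E\|\nabla F(\theta^{(t)})\|^2+\frac\eta2\beta_0^2+\frac{L_F\eta^2}2V_0.$$

Summing over $t$ and taking $\eta=\sqrt{2\Delta/(L_FV_0n)}$ gives

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\beta_0^2+\sqrt{8\Delta L_FV_0/n}.\tag{5}$$

Taking square roots proves Theorem IV.1, since $n^{-9/40}\le n^{-1/5}$.

For plain MAML, the inner estimate $\hat g$ is unbiased, and $\mathbb E\|\hat g-g\|^2\le5\sigma^2/m$. The linear term in the expansion of $\nabla f_\mu(\theta-\alpha\hat g)$ therefore has mean zero. The bias is at most

$$2\min\{L_1\alpha\,\mathbb E\|\hat g-g\|,\;L_2\alpha^2\,\mathbb E\|\hat g-g\|^2\},$$

and the second moment is at most $B$. Inequality (5) now proves Proposition IV.1. ∎

### D. Proof of Theorem V.1

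**Step 1: Two priors with equal moments.** Put

$$D=\min\{d,K\},\qquad\beta=\tfrac14\sqrt{K/m},\qquad\varrho=\frac{\beta D^{3/2}}{12K}.$$

Take a maximal $\varrho$-separated subset of $[-\beta,\beta]^D$. The balls of radius $\varrho$ about its points cover the cube, and the unit ball has volume at most $(2\pi e/D)^{D/2}$. The number of points is therefore at least

$$\Big(\frac{24K}{\sqrt{2\pi e}\,D}\Big)^D>\Big(\frac{2eK}D\Big)^D\ge\binom{K+D}D.$$

The right side is the dimension of the space of polynomials of degree at most $K$. So some nonzero signed measure on these points annihilates all such polynomials.

Normalize its positive and negative parts to obtain probability laws $\pi_+$ and $\pi_-$. Their supports $U_+$ and $U_-$ are disjoint, and their moments agree up to degree $K$. Let $\bar u$ be their common mean.

**Step 2: The tasks.** Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$. A sample from task $u$ consists of a uniform index $j\in[D]$ and a sign $b$ with conditional mean $u_j$. It determines the vector

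$$z=\sigma(be_j-\bar u/D).$$

This vector has norm at most $1.25\sigma$, total variance at most $\sigma^2$, and mean $g_u=\sigma(u-\bar u)/D$. The means average to zero under both priors. Distinct means are at distance at least $\sigma\varrho/D=r/48$.

**Step 3: The samples hide the prior.** Relative to uniform indices and signs, the $m$ samples of task $u$ have density

$$\prod_{i=1}^m(1+b_iu_{j_i})=\sum_{I\subseteq[m]}\prod_{i\in I}b_iu_{j_i}.$$

Subtract the averages of this density under $\pi_+$ and $\pi_-$. The terms with $|I|\le K$ cancel. The others are orthogonal, because they involve distinct products of signs. The squared $L^2$ norm of the difference is thus at most

$$4\sum_{l>K}\binom ml\beta^{2l}\le4\sum_{l>K}(e/16)^l\le5^{-K}.$$

If $K=m$, the difference is zero. Otherwise $2^K\ge n$, and the total variation distance for one task is at most $2^{-K}/2\le1/(2n)$. For all $n$ tasks together, it is at most $1/2$.

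**Step 4: The loss.** Let $R=\alpha r/96$ and $p_u=-\alpha g_u$. The points $p_u$ are $2R$-separated. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define

$$\psi(\theta)=\sum_{u\in U_+}\langle e_1,\theta-p_u\rangle\,\chi\Big(\frac{\|\theta-p_u\|^2}{R^2}\Big),\qquad h(\theta)=\sqrt{R^2+\|\theta\|^2}.$$

At each point, at most one summand is nonzero. Hence $|\psi|\le R$, and there is $C_0=C_0(s)\ge1$ such that

$$\|\nabla^j\psi\|,\ \|\nabla^jh\|\le C_0R^{1-j},\qquad1\le j\le s+1.$$

Within distance $R/2$ of $p_u$, the gradient $\nabla\psi$ equals $e_1$ if $u\in U_+$, and zero if $u\in U_-$.

Set $A=\varepsilon_\star/(2C_096^s)$ and $a=A/(60C_0)$. By (2),

$$AC_0R^{-j}\le L_j/2\ \ (1\le j\le s),\qquad\alpha AC_0/R\le1/2,\qquad A\le\sigma/2.\tag{6}$$

The environment $\tau_\pm$ is an equal mixture of two kinds of tasks:

- An *anchor* task always returns a special sample, whose loss is $Ah(\theta)$.
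- A task $u\sim\pi_\pm$ has loss $\langle z,\theta\rangle+a\psi(\theta)$.

Adding the same anchor to both environments preserves the bound of Step 3. Assumptions 1 and 2 follow from Step 2 and (6), with no noise in the higher derivatives.

To check Assumption 3, use $\mathbb Eg_u=0$. The objective $F_\pm$ is a constant, plus $\frac A2h(\theta-\alpha A\nabla h(\theta))$, plus $\frac a2$ times an average of values of $\psi$. The term in $h$ is minimized at $\theta=0$. Therefore $F_\pm(0)-\inf F_\pm\le aR\le\alpha\sigma^2\le\Delta$.

**Step 5: No point is stationary for both environments.** By (1) and $\mathbb Eg_u=0$, we have $\nabla F_\pm=\frac12(\Xi_0+\Xi_\pm)$, where

$$\Xi_0=A(I-\alpha A\nabla^2h(\theta))\,\nabla h(\theta-\alpha A\nabla h(\theta)),$$

$$\Xi_\pm=a(I-\alpha a\nabla^2\psi(\theta))\,\mathbb E_{u\sim\pi_\pm}\nabla\psi(p_u+\theta-\alpha a\nabla\psi(\theta)).$$

By (6), we have $\|\alpha a\nabla^2\psi\|\le1/120$, $\|\alpha a\nabla\psi\|\le R/120$, and $\|\Xi_\pm\|\le A/50$.

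First suppose that $\|\theta\|\ge R/4$. Then $\|\theta-\alpha A\nabla h(\theta)\|\ge\|\theta\|/2\ge R/8$, and $\|\alpha A\nabla^2h\|\le1/2$. Hence $\|\Xi_0\|\ge A/(2\sqrt{65})\ge A/17$, which gives $\|\nabla F_\pm(\theta)\|\ge A/60\ge a$.

Now suppose that $\|\theta\|<R/4$. The argument of the averaged gradient $\nabla\psi$ is within $R/2$ of $p_u$. Hence $\Xi_-=0$ and $\|\Xi_+\|\ge a/2$, which gives $\|\nabla F_+(\theta)-\nabla F_-(\theta)\|\ge a/4$.

In both cases, $\|\nabla F_+(\theta)\|+\|\nabla F_-(\theta)\|\ge a/4$. By Step 3, the laws of any learner's output in the two environments share mass at least $1/2$. Its two errors therefore sum to at least $a/8$, and one of them is at least $a/16=c\,\varepsilon_\star$. ∎
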